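# Stackelberg Mean Field Games with Multiple Regulators: Existence, Nonexistence and Hardness of Carbon Tax Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the carbon emission model of Dayanıklı and Laurière when the regulators move first, a problem that those authors left open. We consider identical countries on an undirected unweighted graph, nonrandomized taxes, small noise, and regulators who give their producers' cost a weight $\kappa_c\in(0,1)$. The relevant quantity is a coupling number proportional to the horizon times the maximum degree. We first prove that below a constant depending only on $\kappa_c$, the Stackelberg equilibrium exists, is unique, and is computed by a contraction. We then show that only the constant can be improved. For every sufficiently short horizon, there are parameters and a graph with no equilibrium whose coupling number is below a larger constant. Finally, under the same bound, deciding whether an equilibrium exists is NP-hard for suitable fixed parameters, with the graph as the only input.

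## I. Introduction

Mean field games (MFGs) describe strategic interactions among many small agents [1], [2]. In a Stackelberg MFG, a leader commits to a policy and the population responds with a Nash equilibrium [3]. Models with several leaders are more recent. A master equation characterization in discrete time is given in [4]. A graphon model with two leaders is solved numerically in [5], where existence and uniqueness between the leaders are left open.

Carbon taxation is a natural application, since governments announce taxes before producers act. A single regulator is treated in [6]. Dayanıklı and Laurière [7] introduce a network of countries, each with a regulator and a population of producers. They prove that the producers' game is well posed on short horizons, and they give a fixed point algorithm for the game in which everybody moves simultaneously. They propose the Stackelberg version as future work.

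Anticipating the followers is known to destroy convexity. Equilibria between leaders exist in some Cournot markets [8], but can fail to exist in tax competition [9] and in multi-leader-follower games [10]. Deciding existence is $\Sigma_2^p$-hard when the leaders solve linear bilevel programs that are part of the input [11]. Finite state MFGs without leaders can be PPAD-hard [12]. These results do not apply to the model of [7]. There, each leader chooses one number, her stationary points solve a quartic, and the followers' response solves a linear system.

In this work, we determine up to a constant how far a short horizon theory extends to the Stackelberg problem. Our setting is that of identical countries on a graph, with $\kappa_c\in(0,1)$, nonrandomized taxes and small noise. We make three contributions.

1. We prove existence and uniqueness when an explicit coupling number is small.
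2. We construct graphs with bounded coupling number and no equilibrium.
3. We show that deciding existence is NP-hard under the same bound, with all economic parameters fixed.

By contrast, the simultaneous game without noise has an explicit equilibrium that does not depend on the graph.

Encoding a violated clause by a subgame with no pure equilibrium is a standard device, see e.g. [13]. The new ingredient is the construction of such subgames from identical countries, using only the shape of the network.

Section II recalls the model and Section III states the results. Section IV presents the algorithm and the construction, and Section V concludes. The proofs are in the appendix.

## II. Model

### A. Mean Field Game Model

The countries are the vertices $1,\dots,M$ of a simple undirected graph with Laplacian $L$ and degrees $d_i\le\Delta$, where $\Delta\ge1$. As in the experiments of [7], we set $G_{ij}=1$ if $i=j$ or $i\sim j$, and $G_{ij}=0$ otherwise. All countries share the parameters $\eta,\kappa,\delta,\kappa_g>0$ and $\sigma\in\mathbb R$, and a square integrable initial law $\mu_0$.

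Regulator $i$ chooses a tax $\gamma_i\in(0,\infty)$. A representative producer in country $i$ chooses an adapted square integrable control $\alpha^i$. Her state follows
$$dX^i_t=\eta\alpha^i_t\,dt+\sigma\,dW^i_t,\qquad X^i_0\sim\mu_0 .$$
Given the population means $\bar\alpha^j$ and $\bar X^j$, she minimizes
$$J^i=\mathbb E\Big[\int_0^T\Big(\gamma_i(\alpha^i_t)^2+\sum_jG_{ij}(\bar\alpha^j_t)^2\Big)dt+\kappa\sum_jG_{ij}(X^i_T-\bar X^j_T)^2-\delta X^i_T\Big].$$
The producers are in equilibrium when their optimal controls generate the given means. The cost of regulator $i$ is
$$J^{0,i}=\kappa_cJ^i-\gamma_i\int_0^T\mathbb E[(\alpha^i_t)^2]\,dt+\sum_jG_{ij}(\gamma_i-\gamma_j)^2+\kappa_g\gamma_i^2 .$$

We write $k=\kappa_c$ and assume $0<k<1$ throughout. By [7, Eq. (16)], the simultaneous game can have positive equilibrium taxes only if $k<1$.

### B. Stackelberg Equilibrium

The producers have a unique equilibrium for each tax profile $\gamma$ (Proposition 3.1). Let $\mathcal J^i(\gamma)$ be the value of $J^{0,i}$ at this equilibrium.

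**Definition 2.1.** A profile $\gamma\in(0,\infty)^M$ is an *$\varepsilon$-equilibrium* if $\mathcal J^i(\gamma)\le\mathcal J^i(x,\gamma_{-i})+\varepsilon$ for all $i$ and all $x>0$. It is a *Stackelberg equilibrium* if this holds with $\varepsilon=0$.

We use the reduced parameters
$$\theta=\kappa\eta^2T,\qquad b=\frac{\eta\delta}2,\qquad\lambda=\frac1{\theta Tb^2},\qquad\rho=\frac{\kappa_g}{Tb^2}.$$
For fixed $\kappa,\eta,T$, every positive pair $(\lambda,\rho)$ arises from some $(\delta,\kappa_g)$. The noise is measured by
$$\varsigma^2=\operatorname{Var}(\mu_0)+\sigma^2T,\qquad\zeta=(\kappa\Delta\varsigma/\delta)^2 .$$

Let $\gamma^{\rm a}$ be the positive root of
$$2\rho x^4+(1+k)x=2k.\tag{1}$$
It is the optimal tax of an isolated country without noise. It satisfies $\gamma^{\rm a}<2k/(1+k)<1$, and $\gamma^{\rm a}\ge k/2$ when $\rho\le1$. We call $\theta\Delta/\gamma^{\rm a}$ the *coupling number*.

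**Remark 2.2.** If $\varsigma=0$, the constant tax $((1-k)/(2\rho))^{1/3}$ satisfies [7, Eq. (16)]. It therefore gives an equilibrium of the simultaneous game on every graph and every horizon.

## III. Theoretical Analysis

### A. The Game Between the Regulators

We first eliminate the producers. Let
$$R=(\operatorname{diag}\gamma+\theta L)^{-1},\qquad v=R\mathbf 1 .$$

**Proposition 3.1.** For every $\gamma$, the producers have a unique equilibrium, and $\bar\alpha^i_t=bv_i$. Up to an additive constant, $\mathcal J^i=Tb^2\,[C_i(\gamma)+n_i(\gamma_i)]$, where
$$C_i=E_i+\lambda\theta\sum_{j\sim i}(\gamma_i-\gamma_j)^2+\rho\gamma_i^2,$$
$$E_i=k\Big[\sum_jG_{ij}\big(v_j^2+\theta(v_i-v_j)^2\big)-2v_i\Big]-(1-k)\gamma_iv_i^2 .$$
The noise term $n_i$ is smooth and satisfies
$$|n_i|\le\frac{16\zeta}\theta,\qquad n_i'(x)\le\frac{32\zeta}{(x+\theta d_i)^2},\qquad|n_i'(x)|\le\frac{32\zeta}{x^2},\qquad|n_i''(x)|\le\frac{128\zeta}{x^3}.\tag{2}$$

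Next, we describe how $C_i$ depends on $\gamma_i$. Let $R^{(i)}$ be the inverse of $\operatorname{diag}\gamma+\theta L$ with row and column $i$ deleted. Define
$$u=R^{(i)}\mathbf 1,\qquad h=\theta R^{(i)}\mathbf 1_{\{j\sim i\}},\qquad\beta=1+\theta\sum_{j\sim i}u_j,\qquad s=\theta\sum_{j\sim i}(1-h_j),$$
$$P=k+k\sum_{j\sim i}\big[h_j^2+\theta(1-h_j)^2\big]+(1-k)s,\qquad Q=(1+k)\beta-2k(1+\theta)\sum_{j\sim i}h_ju_j .$$
These quantities depend on $i$ and $\gamma_{-i}$, but not on $\gamma_i$. We also write $z=\gamma_i+s$, $\partial_i=\partial/\partial\gamma_i$ and $F_i=-\partial_iE_i$.

**Lemma 3.2.**

(i) The matrices $R$ and $R^{(i)}$ are nonnegative, with row sums at most $1/\min_j\gamma_j$. Moreover, $0\le h_j\le\min(1,\theta u_j)$, and for $j\ne i$,
$$R_{ii}=1/z,\qquad R_{ji}=h_j/z,\qquad v_i=\beta/z,\qquad v_j=u_j+h_jv_i .$$

(ii) Up to a term independent of $\gamma_i$, we have $E_i=Pv_i^2-Qv_i$. Furthermore,
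$$F_i=2P\beta^2z^{-3}-Q\beta z^{-2},\tag{3}$$
$$F_i=(1-k)v_i^2-2\gamma_iR_{ii}v_i^2+2kv_i\sum_jG_{ij}R_{ij}\big[v_j+\theta(v_j-v_i)\big].\tag{4}$$
If $\theta\le1-k$, then
$$F_i\ge\frac{v_i^2}{z}\Big[2k-(1+k)\gamma_i+\frac{1-k}2s\Big].\tag{5}$$

(iii) Let $z^\circ=s+\lambda\theta\sum_{j\sim i}\gamma_j/(\lambda\theta d_i+\rho)$. If $3(1+k)z^\circ\le8P$, then any critical point of $\gamma_i\mapsto C_i$ is its unique global minimizer and is nondegenerate.

### B. Existence and Its Limits

The first theorem is the Stackelberg counterpart of the short horizon result [7, Theorem 3.4].

**Theorem 3.3.** There is $\underline c>0$, depending only on $k$, with the following property. If
$$\kappa\eta^2T\Delta\le\underline c\,\gamma^{\rm a}\qquad\text{and}\qquad\zeta\le\underline c,$$
then there is a unique Stackelberg equilibrium. The $n$-th iterate of Algorithm 1 below is within $2^{-n}\gamma^{\rm a}$ of it in the supremum norm.

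When $T\to0$ with the other data fixed, $\gamma^{\rm a}$ is of order $T^{1/4}$. The first condition therefore holds on all sufficiently short horizons. So does the second, for any $\sigma$, if $\mu_0$ is a point mass.

Our main result shows that the first condition is optimal up to the constant.

**Theorem 3.4.** There are $\overline c,\theta_0>0$, depending only on $k$, such that the following holds whenever $\kappa\eta^2T\le\theta_0$.

(a) There are $\delta,\kappa_g,\varepsilon,\varsigma_0>0$ and a connected graph with $\kappa\eta^2T\Delta\le\overline c\,\gamma^{\rm a}$ that has no $\varepsilon$-equilibrium for any $\varsigma\le\varsigma_0$.

(b) There are $\delta,\kappa_g,\varepsilon,\varsigma_0>0$ and a polynomial time map from 3-CNF formulas to graphs with $\kappa\eta^2T\Delta\le\overline c\,\gamma^{\rm a}$ such that, for all $\varsigma\le\varsigma_0$:

- if the formula is satisfiable, there is a Stackelberg equilibrium;
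- otherwise, there is no $\varepsilon$-equilibrium.

In particular, deciding whether a Stackelberg equilibrium exists is NP-hard on graphs of bounded degree.

The numbers $\delta,\kappa_g,\varepsilon,\varsigma_0$ depend on $k,\kappa,\eta,T$. They do not depend on the formula or on the number of countries.

## IV. Algorithm and Construction

### A. Algorithm

Let $\tau=6k(\gamma^{\rm a})^{-4}-2(1+k)(\gamma^{\rm a})^{-3}$ and $\tilde F_i=F_i-n_i'$. The algorithm is a damped iteration on the first order conditions.

> **Algorithm 1.** Start from $\gamma=\gamma^{\rm a}\mathbf 1$ and repeat:
>
> 1. Compute $R$ and $v$, then $\tilde F(\gamma)$ from (4) and (7).
> 2. Replace $\gamma$ by $\mathcal T(\gamma)=\big(2\lambda\theta L+(2\rho+\tau)I\big)^{-1}\big(\tilde F(\gamma)+\tau\gamma\big)$.

### B. Construction

Let $N=\lceil1/\theta\rceil$ and let $\Omega$ be a large integer. Start from a graph $\mathcal H$ of maximum degree at most $8$, whose vertices we call *hubs*, and integers $e_A$ with $|e_A|\le4$. Attach two private cliques to each hub $A$:

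- a *small clique* of $2N$ countries, all joined to $A$;
- a *bloc* of $\Omega N$ countries, of which $N+e_A$ are joined to $A$.

We will choose the parameters so that the blocs set a tax close to a large number $\Gamma$, and the small cliques a tax close to $2$. Each hub then has two options. It can set a low tax in $I_1=[2,4]$, or move toward its bloc with a tax in $I_0=[\Gamma/4,\Gamma/2]$.

When the hub's tax is low, its producers react strongly to their neighbors. The regulators of the small clique anticipate this and raise their taxes, which reduces the hub's tax base. Choosing the low tax therefore makes the low tax less attractive.

To quantify these effects, let $a=(2+k)/(6+2k)\in(1/3,3/8)$ and
$$W_0=\frac{a^2k(1-k)(1+2a)}{1+2k},\quad W_1=a^2\Big(2+\frac k3\Big),\quad W_2=a^2\Big(3+\frac{5k}3-ka\Big),\quad W_3=a^2\Big(6+\frac{5k}3\Big).$$
Then $0<W_0<W_1<W_2<W_3$. Given labels $\ell_A\in\{0,1\}$ on the hubs, let $m_A$ be the number of neighbors of $A$ in $\mathcal H$ with label $1$. For a constant $U_0$, set
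$$U_A=U_0-W_0\ell_A-W_1\deg_{\mathcal H}A+W_2m_A-W_3e_A.\tag{6}$$
The advantage of the low tax for hub $A$ will be approximately $\theta U_A$.

**Proposition 4.1.** Let $U_0\in\mathbb R$. There are $\Gamma,\Omega,\theta_0$, depending only on $k$ and $U_0$, with the following property. Whenever $\kappa\eta^2T\le\theta_0$, there are $\delta,\kappa_g,\varepsilon,\varsigma_0>0$ with $\rho\le1$ such that, for all $\varsigma\le\varsigma_0$ and all $(\mathcal H,e)$:

(i) If a labeling satisfies $(2\ell_A-1)U_A\ge W_0/4$ for every hub, then there is a Stackelberg equilibrium with $\gamma_A\in I_{\ell_A}$ for every hub.

(ii) For every $\varepsilon$-equilibrium, there is a labeling such that $\gamma_A\in I_{\ell_A}$ and $(2\ell_A-1)U_A\ge-W_0/4$ for every hub.

## V. Conclusions and Future Work

### A. Conclusions

For identical countries with small noise and $\kappa_c\in(0,1)$, the Stackelberg version of [7] is well posed when the coupling number is below a constant. Below a larger constant, equilibria may already fail to exist. Unless P = NP, no criterion checkable in polynomial time characterizes the graphs on which they do.

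### B. Future Work

We have not optimized $\underline c$ and $\overline c$, and the graphs of our construction are large. It would be interesting to find the exact threshold and the smallest counterexample. We have also not treated large noise or randomized taxes.

## Appendix

### A. Proof of Proposition 3.1

Split the control and the state into their means and their centered parts. The producer's problem then separates into two strictly convex problems.

By Jensen's inequality, the optimal mean control is constant in time. Its first order condition, together with consistency of the means, reads $(\operatorname{diag}\gamma+\theta L)\bar\alpha=b\mathbf 1$. Hence $\bar\alpha=bv$. Substituting in $J^{0,i}$ gives $Tb^2C_i$ plus a constant.

With tax $x$, the centered problem is to minimize $\mathbb E[x\int_0^T\tilde\alpha_t^2dt+\kappa(d_i+1)\tilde X_T^2]$. Let $q_i=\theta(d_i+1)$. The Riccati equation has the solution $\kappa(d_i+1)x/(x+q_i(1-t/T))$, and the optimal linear feedback is centered. The value is therefore
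$$V_i(x)=\kappa(d_i+1)\int_{[0,1]}\frac{x}{x+wq_i}\,\pi(dw),$$
where $\pi$ is $\sigma^2T$ times Lebesgue measure plus an atom of mass $\operatorname{Var}(\mu_0)$ at $1$.

By the envelope theorem, $V_i'=\mathbb E\int_0^T\tilde\alpha_t^2dt$. Thus $n_i=(kV_i-xV_i')/(Tb^2)$, which gives $|n_i|\le\kappa\lambda q_i\varsigma^2$ and
$$n_i'(x)=\kappa\lambda q_i^2\int_{[0,1]}\frac{w\,[(1+k)x-(1-k)wq_i]}{(x+wq_i)^3}\,\pi(dw).\tag{7}$$
The bounds (2) follow from $\kappa\lambda q_i^2\varsigma^2\le16\zeta$ and $\int_0^12xw(x+wq_i)^{-3}dw=(x+q_i)^{-2}$. $\square$

### B. Proof of Lemma 3.2

(i) The matrix $\operatorname{diag}\gamma+\theta L$ and its principal submatrices have nonpositive off-diagonal entries and row sums at least $\min_j\gamma_j$. The maximum principle gives the claims on their inverses, and hence $0\le h\le\theta u$. Also $\mathbf 1-h=R^{(i)}\gamma_{-i}\ge0$. The identities follow by eliminating the variables $j\neq i$.

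(ii) Substitute $v_j=u_j+h_jv_i$ and $\gamma_iv_i^2=\beta v_i-sv_i^2$ in $E_i$. This gives the quadratic expression, and then (3). For (4), differentiate $E_i$ using $\partial_iv_j=-R_{ij}v_i$ and $\theta(Lv)_i=1-\gamma_iv_i$.

For $h\in[0,1]$ we have $h^2+\theta(1-h)^2\ge\theta(1-h)(1-\theta/4)$. Hence $P\ge k+(1-k\theta/4)s$. Since $Q\le(1+k)\beta$, (3) gives $F_i\ge v_i^2z^{-1}[2P-(1+k)z]$, and (5) follows.

(iii) Let $D=\lambda\theta d_i+\rho$. Up to a constant, $C_i=P\beta^2z^{-2}-Q\beta z^{-1}+D(z-z^\circ)^2$. If $Q\le0$, its second derivative is positive. If $Q>0$, consider
$$z^3\partial_iC_i=2Dz^3(z-z^\circ)+\beta(Qz-2P\beta).$$
This expression is negative for $z\le3z^\circ/4$, by the hypothesis and $Q\le(1+k)\beta$. Its derivative is positive for $z\ge3z^\circ/4$. The claim follows. $\square$

### C. Proof of Theorem 3.3

Write $g=\gamma^{\rm a}$ and $\epsilon=\underline c\le1-k$. In this proof, implicit constants depend only on $k$. Let $F^0(x)=2kx^{-3}-(1+k)x^{-2}$, so that $F^0(g)=2\rho g$ and $\tau=-(F^0)'(g)\ge2kg^{-4}$. The left side of (1) is at most $2kx/g$ for $x\le g$, and at least $2kx/g$ for $x\ge g$. Every equilibrium solves
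$$\tilde F_i(\gamma)=2\rho\gamma_i+2\lambda\theta(L\gamma)_i\qquad\text{for all }i.\tag{8}$$

**Step 1: Localization.** We take $K$ large, depending on $k$, and then $\epsilon$ small.

Suppose $\gamma_i\le(1-K\epsilon)g$. Then $z\le(1-(K-1)\epsilon)g$. By (2), (5) and $v_i\ge1/z$,
$$z^3(\tilde F_i-2\rho\gamma_i)\ge2k-(1+k)z-2\rho z^4-32\epsilon z\ge2k(1-z/g)-32\epsilon>0.\tag{9}$$

Suppose instead that all taxes are at least $g/2$. Then $u_j\le2/g$ and $h_j\le2\theta/g$, so
$$\beta=1+O(\epsilon),\qquad P=k+O(\epsilon),\qquad Q=1+k+O(\epsilon/g),\qquad s\le\epsilon g.\tag{10}$$
By (2) and (3), $\tilde F_i=F^0(\gamma_i)+O(\epsilon g^{-1}\gamma_i^{-2})$. If moreover $\gamma_i\ge(1+K\epsilon)g$, then
$$\gamma_i^3(\tilde F_i-2\rho\gamma_i)\le2k(1-\gamma_i/g)+O(\epsilon\gamma_i/g)<0.\tag{11}$$

Apply (9) to the smallest tax, and then (11) to the largest. This shows that every solution of (8) lies in $\mathcal B=[(1-K\epsilon)g,(1+K\epsilon)g]^M$.

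**Step 2: Contraction.** We have $\partial_jR^{(i)}_{lm}=-R^{(i)}_{lj}R^{(i)}_{jm}$. On $\mathcal B$, the gradients of $u_l$ and $h_l$ therefore have $\ell^1$ norms $O(g^{-2})$ and $O(\theta g^{-2})$. Those of $\beta,P,Q,s$ have norms $O(\epsilon/g)$, $O(\epsilon/g)$, $O(\epsilon/g^2)$ and $O(\epsilon)$. With (2), (3) and (10), this gives
$$\sum_j\big|\partial_j\tilde F_i+\tau\mathbf 1_{\{j=i\}}\big|=O(\epsilon g^{-4})\quad\text{on }\mathcal B.\tag{12}$$

The inverse matrix in $\mathcal T$ has supremum operator norm at most $1/\tau$. So $\mathcal T$ is $\frac12$-Lipschitz on $\mathcal B$ for small $\epsilon$. Also $\|\mathcal T(g\mathbf 1)-g\mathbf 1\|_\infty=O(\epsilon g)$, with a constant independent of $K$. Hence $\mathcal T$ maps $\mathcal B$ into itself when $K$ is large. Its fixed point is the unique solution of (8), and the error bound follows.

**Step 3: Global optimality.** Fix the other taxes at this solution. By (9), $C_i+n_i$ decreases for $\gamma_i\le(1-K\epsilon)g$. By (11), it increases for $\gamma_i\ge(1+K\epsilon)g$. By (12), it is strictly convex in between. The solution is therefore a Stackelberg equilibrium. $\square$

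### D. Proof of Proposition 4.1

Set $\gamma_*=2k/(1+k)$, $\Lambda_0=3(3+k)a^2$, and
$$\rho=\frac{1-k}{2\Gamma^3}+\frac k{\Gamma^4},\qquad\lambda=\frac\Lambda{\Gamma^2},\qquad\Lambda\in[\Lambda_0/2,2\Lambda_0].$$
We choose $\Gamma$ large, then $\Omega$ large, then $\theta$ small. The value of $\Lambda$ is fixed in Step 5.

In this proof, constants in $O(\cdot)$ depend only on $k$ and $\Gamma$. We write $o(1)$ for a quantity that these successive choices make arbitrarily small, uniformly in $\mathcal H$, $e$, $\Lambda$ and the tax profile. We write $o(\theta)$ for $\theta\,o(1)$. In particular, $O(\theta/\Omega)$ and $O(\theta^2)$ are $o(\theta)$.

**Step 1: A priori bounds.** Suppose that $\gamma_i\le\gamma_*$ is the smallest tax. We claim that, after replacing $\gamma_i$ by any $x\in[\gamma_i,\gamma_i+\theta]$,
$$\partial_iC_i\le-(1-k)/200.\tag{13}$$

We first show that $F_i\ge(1-k)v_i^2/5$. If $x\le\gamma_*/2$, the bracket in (5) is at least $x+(1-k)s/2$, which suffices. Otherwise all taxes exceed $\gamma_*/4$, so $h_j=O(\theta)$. Since $\theta d_i\ge2$, we get $s\ge1\ge x$. The bracket is at least $(1-k)s/2-2\theta$, which again suffices.

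The remaining part of $\partial_iC_i$ is $2\lambda\theta\sum_{j\sim i}(x-\gamma_j)+2\rho x$, which is at most $o(1)$. There are three cases.

- If $i$ is not in a bloc, then $\theta d_i\le4$, so $v_i\ge1/5$.
- If $i$ is in a bloc with average tax at least $2$, the remaining part is at most $-2\lambda\Omega+o(1)\le-1$.
- If $i$ is in a bloc $K$ with average tax at most $2$, let $\omega=\theta|K|$ and $B=1+\theta\sum_{j\in K}v_j$. Then $v_j\ge B/(\gamma_j+\omega+\theta)$ on $K$. Jensen's inequality gives $B\ge1+\omega B/(2+\omega+\theta)$, and hence $v_i\ge1/3$.

This proves (13).

Now suppose that all taxes are at least $\gamma_*$. By (4), $|F_i|$ is bounded in terms of $k$. So there is $\gamma^*\ge\Gamma$, depending only on $k$ and $\Gamma$, such that
$$\partial_iC_i\ge1\quad\text{if }\gamma_i\ge\gamma^*\text{ is the largest tax}.\tag{14}$$

In Steps 2 to 5, we assume that
$$\gamma\in[\gamma_*,\gamma^*]^M,\qquad|\partial_iC_i|\le\theta^2\ \text{ for every country $i$ that is not a hub}.\tag{15}$$

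**Step 2: Taxes are nearly constant on each clique.** Let $K$ be either clique of a hub $A$, and let $\omega=\theta|K|$. From now on, a bar denotes the average over $K$. Let $\chi_i=\mathbf 1_{\{i\sim A\}}$. Any vector $\xi=R\varphi$ satisfies, for $i\in K$,
$$(\gamma_i+\omega)\xi_i=\varphi_i+\omega\bar\xi+\theta\chi_i(\xi_A-\xi_i).\tag{16}$$
Averaging gives
$$\overline{\gamma\xi}=\bar\varphi+\theta\,\overline{\chi(\xi_A-\xi)}.\tag{17}$$

We apply these identities to $v$, $r=R\mathbf 1_K$ and $y=R(v\mathbf 1_K)$. For $i\in K$, (4) reads
$$F_i=(1-k)v_i^2-2\gamma_iR_{ii}v_i^2+2kv_i\Big[y_i+\theta(y_i-v_ir_i)+\chi_iR_{iA}\big(v_A+\theta(v_A-v_i)\big)\Big].\tag{18}$$
By Lemma 3.2(i), $R_{ii}=(\gamma_i+\omega)^{-1}+O(\theta/\omega)$ and $R_{iA}=O(\theta/\omega)$.

Put $B=1+\omega\bar v$ and $q=1+k-2k\omega\bar y/B$. We have $1\le B\le1+\omega/\gamma_*$. Since $0\le y\le v/\gamma_*$, we also have $(1+k)/B\le q\le2$. Substituting (16) in (18) and using (15) gives $\Psi(\gamma_i)=O(\theta)$ for all $i\in K$, where
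$$\Psi(x)=2\lambda\omega(x-\bar\gamma)+2\rho x+B^2\,\frac{q(x+\omega)-2(k+\omega)}{(x+\omega)^3}.$$

On a bloc, $\Psi'\ge2\lambda\Omega-O(1)\ge\lambda\Omega$.

On a small clique, $\omega=2+O(\theta)$, and we use $(x+\omega)^3\Psi(x)$ instead. At the largest tax in $K$, the first two terms of $\Psi$ are nonnegative. Since $B^2q\ge1$, this tax is bounded in terms of $k$ alone. On that bounded range, the derivative of $(x+\omega)^3\Psi(x)$ is at least $1-o(1)$.

In both cases, the oscillation of $\gamma_i$ over $K$ is $O(\theta/\omega)$. The same then holds for $R_{ii}$ and, by (16), for $v_i$, $r_i$ and $y_i$.

**Step 3: The tax level of each clique.** Averaging (15) over $K$ gives
$$\bar F=2\rho\bar\gamma+2\lambda\theta\,\overline{\chi(\gamma-\gamma_A)}+O(\theta^2).\tag{19}$$
Define
$$f_\omega(x)=1-k-\frac{2x}{x+\omega}+\frac{2k}x-2\rho x^3 .$$
This function has a unique positive root, and $f_\omega'(x)\le-2k/x^2$. For a bloc, the choice of $\rho$ shows that the root is $g'=\Gamma+O(1/\Omega)$. For a small clique, the root is $g=2+o(1)$, and $f_\omega'(g)=-(1+2k)/4+o(1)$.

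*Bloc.* Here $\bar\chi=O(1/\Omega)$. By (17), up to $O(\theta/\Omega)$, we have $v_i=r_i=1/\bar\gamma$ and $y_i=1/\bar\gamma^2$. Then (18) and (19) give $f_\omega(\bar\gamma)=O(\theta/\Omega)$. Hence
$$\gamma_i=g'+O(\theta/\Omega)\quad\text{on every bloc}.\tag{20}$$

*Small clique.* Here $\chi\equiv1$. The oscillations are $O(\theta)$, so the average of a product equals the product of the averages up to $O(\theta^2)$. Let $\tilde\gamma=\bar\gamma+\theta$. We use (17), and also (16) for the $i$-th column of $R$. Up to $O(\theta^2)$,
$$\tilde\gamma\bar v=1+\theta v_A,\qquad\tilde\gamma\bar y=\bar v+\theta y_A,\qquad(\gamma_i+\omega+\theta)R_{ii}=1+\theta r_i .$$
Up to $O(\theta)$, we have $r_i=1/\tilde\gamma$, $y_i=v_ir_i$ and $y_A=r_A/\tilde\gamma$. The average of $R_{iA}$ is exactly $\theta r_A/\omega$. Hence (18) gives
$$\frac{\bar F}{\bar v^2}=1-k-\frac{2\tilde\gamma}{\tilde\gamma+\omega}+\frac{2k}{\tilde\gamma}+2k\theta r_A\Big(\frac1{\tilde\gamma}+\frac{\tilde\gamma v_A}\omega\Big)+O(\theta^2).$$

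The right side of (19), divided by $\bar v^2$, is $2\rho\tilde\gamma^3-2\lambda\theta\tilde\gamma^2\gamma_A+o(\theta)$. This uses that $\tilde\gamma$ and $v_A$ are bounded in terms of $k$, and that $\lambda,\rho=o(1)$. Therefore
$$f_\omega(\tilde\gamma)=-2\theta\Big[kr_A\Big(\frac1{\tilde\gamma}+\frac{\tilde\gamma v_A}\omega\Big)+\lambda\tilde\gamma^2\gamma_A\Big]+o(\theta).\tag{21}$$
In particular, $\tilde\gamma=g+O(\theta)$.

**Step 4: The cost of a hub.** Apply Lemma 3.2 with $i=A$. Let $\nu=\theta d_A$, $S=\theta\sum_{j\sim A}\gamma_j/\Gamma$ and $p=(P,Q,\beta,s,\nu,S)$. Up to a constant, $C_A$ as a function of the hub's own tax $x$ is
$$C^p(x)=\frac{P\beta^2}{(x+s)^2}-\frac{Q\beta}{x+s}+\Lambda(\nu t^2-2St)+\rho\Gamma^2t^2,\qquad t=x/\Gamma .$$
The vector $p$ equals $(k,1+k,1,0,0,0)$ plus the following contribution from each neighbor $j$:
$$\Big(\theta-(1+k)\theta h_j+k(1+\theta)h_j^2,\ \ \big[(1+k)\theta-2k(1+\theta)h_j\big]u_j,\ \ \theta u_j,\ \ \theta(1-h_j),\ \ \theta,\ \ \frac{\theta\gamma_j}\Gamma\Big).\tag{22}$$
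On each clique of $A$, the vector $u$ satisfies (16) with $\varphi=1$ and $\xi_A=0$. The vector $h$ satisfies it with $\varphi=0$ and $\xi_A=1$.

*Small clique.* Here $h=\theta u$, the oscillation of $u$ is $O(\theta)$, and $\bar u=1/\tilde\gamma+O(\theta^2)$. Sum (22) over the clique and expand at $\tilde\gamma=g$. The result is
$$p'+(\tilde\gamma-g)\Big[\Big(0,-\frac{1-k}2,-\frac12,0,0,0\Big)+o(1)\Big]+O(\theta^2),\tag{23}$$
where $p'=(2,1,1,2,2,0)+o(1)$. The entry $-(1-k)/2$ is the limit of $-(1+k)\omega/g^2+4k\omega/g^3$.

*Bloc.* By (16), (17) and (20), we have $u_j=1/g'+O(\theta/\Omega)$ and $\omega\bar h=(\theta/g')(1+O(\theta))$. For a country $j$ joined to $A$, (16) then gives
$$h_j=\theta\,\frac{1+1/g'}{g'+\omega}\,(1+O(\theta)).$$
Each of these $N+e_A$ countries therefore contributes $\theta p''+O(\theta^2/\Omega)$, where $p''=(1,0,0,1,1,1)+o(1)$.

The vectors $p'$ and $p''$ depend only on $k,\Gamma,\Omega,\theta$. The neighboring hubs contribute $O(\theta)$ in total. Thus $p=p^0+O(\theta)$, where
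$$p^0=(k,1+k,1,0,0,0)+p'+\theta Np''=(3+k,\,2+k,\,2,\,3,\,3,\,1)+o(1).$$

For $x\le\sqrt\Gamma$, it follows that
$$C^p(x)=\frac{4(3+k)}{(x+3)^2}-\frac{2(2+k)}{x+3}+o(1).$$
The limit has a single critical point, a nondegenerate minimum with value $-\Lambda_0/3$. It lies where $2/(x+3)=a$, that is, at $x=(6+k)/(2+k)\in(2,4)$.

For $x\ge\sqrt\Gamma$, we have
$$C^p(x)=\Lambda(3t^2-2t)+o(1)(1+t^2).$$
This limit has its minimum $-\Lambda/3$ at $t=1/3$.

The first approximation holds in $C^2$ on $I_1$. The second holds in $C^2$, in the variable $t$, on $I_0$. So $C^p$ has exactly one critical point in each interval, and it is an interior nondegenerate minimum. Outside $I_0\cup I_1$, the function exceeds its global minimum by at least a positive constant depending only on $k$.

**Step 5: The advantage of the low tax.** Let $\mathcal G(p)=\min_{I_0}C^p-\min_{I_1}C^p$. By the envelope theorem, for $p=p^0+O(\theta)$,
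$$\nabla\mathcal G(p)=\big(-a^2,\ a,\ 0,\ 0,\ \Lambda/9,\ -2\Lambda/3\big)+o(1).\tag{24}$$
Moreover, $\mathcal G(p^0)=(\Lambda_0-\Lambda)/3+o(1)$ is continuous in $\Lambda$. By the intermediate value theorem, we can fix $\Lambda$ so that $\mathcal G(p^0)=\theta U_0$ exactly. Then $\Lambda=\Lambda_0+o(1)$. This determines $\delta$ and $\kappa_g$, independently of $(\mathcal H,e)$.

Assume now, in addition to (15), that for some labeling
$$\gamma_A\in I_{\ell_A}\quad\text{and}\quad|\partial_AC_A|\le\theta^2\qquad\text{for every hub }A.\tag{25}$$
Each hub is then within $O(\theta^2)$ of a critical point found in Step 4. Up to $o(1)$,
$$v_A=a\ell_A,\qquad R_{AA}=a\ell_A/2,\qquad\gamma_A/\Gamma=(1-\ell_A)/3,\qquad\lambda\gamma_A=0 .$$

For the small clique, $r_A=R_{AA}\sum_{j\in K}h_j=R_{AA}\,\omega\bar u=a\ell_A/2+o(1)$. So (21) gives
$$\tilde\gamma-g=\theta\ell_A\,\frac{2ka(1+2a)}{1+2k}+o(\theta).\tag{26}$$

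Next, let $A'$ be a neighboring hub. Then $u_{A'}=v_{A'}+O(\theta)$. Deleting $A$ separates its cliques from $A'$, so only hubs contribute to $h_{A'}=\theta\sum_{j\sim A}R^{(A)}_{A'j}$. We have $R^{(A)}_{A'j}=R_{A'j}-h_{A'}R_{Aj}$, and the off-diagonal entries of $R$ are $O(\theta)$. Hence $h_{A'}=\theta R_{A'A'}+O(\theta^2)$.

By (22), (23) and (26), the vector $(p-p^0)/\theta$ is, up to $o(1)$, the sum of the following terms.

| Origin | Contribution to $(p-p^0)/\theta$ | Limit of its product with (24) |
|---|---|---|
| Small clique | $\ell_A\frac{2ka(1+2a)}{1+2k}\big(0,-\frac{1-k}2,-\frac12,0,0,0\big)$ | $-W_0\ell_A$ |
| Each neighboring hub with label $0$ | $(1,0,0,1,1,\frac13)$ | $-W_1$ |
| Each neighboring hub with label $1$ | $(1,\,a(1+k-ka),\,a,1,1,0)$ | $W_2-W_1$ |
| Bloc | $e_A(1,0,0,1,1,1)$ | $-W_3e_A$ |

These terms are bounded in terms of $k$ alone. The mean value theorem gives $\mathcal G(p)=\theta U_A+o(\theta)$. We choose $\Gamma,\Omega,\theta_0$ so that
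$$|\mathcal G(p)-\theta U_A|\le\theta W_0/8.\tag{27}$$

**Step 6: Proof of (ii).** All parameters except the noise are now fixed, and $\Delta\le\Omega N$. An $\varepsilon$-equilibrium is an $\varepsilon'$-equilibrium for the costs $C_i$, with $\varepsilon'=\varepsilon/(Tb^2)+32\zeta/\theta$. We can make $\varepsilon'$ as small as we wish, independently of $(\mathcal H,e)$.

By (13), all taxes exceed $\gamma_*$. Then $z\ge s\ge1$, so (3) bounds $|\partial_i^2C_i|$ uniformly in $\gamma_i>0$ and in $(\mathcal H,e)$. For small $\varepsilon'$, this forces $|\partial_iC_i|\le\theta^2$ for every $i$. By (14), all taxes are below $\gamma^*$. So (15) holds.

By Step 4, every hub has its tax in $I_0\cup I_1$, so (25) holds for some labeling. Finally, $(2\ell_A-1)\mathcal G(p)\ge-\varepsilon'\ge-\theta W_0/8$. Together with (27), this proves (ii).

**Step 7: Proof of (i).** Take $\varsigma_0$ so small that $|n_i'|\le\theta^2$ on $[\gamma_*,\infty)$. Consider the box in which each hub $A$ is restricted to $I_{\ell_A}$, and every other country to $[\gamma_*,\gamma^*]$. Let $\Pi$ be the projection onto this box. By Brouwer's theorem, the map
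$$\gamma\mapsto\Pi\big(\gamma-(\partial_iC_i+n_i')_i\big)$$
has a fixed point.

By (13) and (14), only a hub could be at an endpoint of its interval. So (15) holds. By Step 4, the derivative of $C^p$ is below $-\theta^2$ at the left endpoint of $I_{\ell_A}$ and above $\theta^2$ at the right endpoint. The hubs are therefore interior too. Thus $\partial_iC_i+n_i'=0$ for all $i$, and (25) holds.

It remains to check global optimality. For a hub, (27) gives
$$(2\ell_A-1)\mathcal G(p)\ge\theta W_0/8.\tag{28}$$
The critical point in $I_{\ell_A}$ is therefore the unique global minimizer of $C^p$.

For a country in a clique, $P=k+\omega+O(\theta\omega)$ and $z^\circ\le\omega+\bar\gamma+O(\theta)$. The condition $3(1+k)z^\circ\le8P$ of Lemma 3.2(iii) holds on a bloc because $\Omega$ is large. It holds on a small clique because $12(1+k)<8(2+k)$. This proves (i) when $\varsigma=0$.

For positive noise, suppose that no $\varsigma_0>0$ works. Then there is a sequence of instances with $\varsigma\to0$, each with a fixed point as above and a country whose tax does not minimize $C_i+n_i$. Along a subsequence, this tax and the coefficients $(P,Q,\beta,s,d_i,z^\circ)$ of the country converge.

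Inequality (28) and the condition of Lemma 3.2(iii) pass to the limit. The limiting tax is a critical point of the limiting cost, so it is the unique global minimizer on $[0,\infty)$, and it is nondegenerate. By (2) and $s\ge1$, the functions $C_i+n_i$ converge to this cost, up to constants, uniformly on bounded sets and locally in $C^2$. They are also uniformly coercive. Their critical points near the limiting tax are therefore eventually global minimizers, a contradiction. $\square$

### E. Proof of Theorem 3.4

The graphs of Section IV-B satisfy $\theta\Delta\le2\Omega$. Since $\rho\le1$, we have $\gamma^{\rm a}\ge k/2$, so the coupling number is at most $4\Omega/k$. We apply Proposition 4.1 twice, keeping the larger of the two bounds and the smaller $\theta_0$.

**Part (a).** Take a single hub with $e_A=0$, and $U_0=W_0/2$. Then $(2\ell_A-1)U_A=-W_0/2$ for both labels. By Proposition 4.1(ii), there is no $\varepsilon$-equilibrium.

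**Part (b).** We first normalize the formula. Replace a variable with $m$ occurrences by new variables $y_1,\dots,y_{2m}$. Impose $y_{j+1}=\neg y_j$ through the clauses
$$(y_j\vee y_j\vee y_{j+1}),\qquad(\neg y_j\vee\neg y_j\vee\neg y_{j+1}).$$
Replace each original literal by its own $y_j$ of the appropriate parity. Satisfiability is unchanged. Each clause now has three literals of the same sign, and each variable occurs at most seven times.

Take $U_0=W_0/2+6W_1-3W_2$, so that (6) becomes
$$U_A=W_0\big(\tfrac12-\ell_A\big)-W_1(\deg_{\mathcal H}A-6)+W_2(m_A-3)-W_3e_A .$$
Call a hub *stable* if $(2\ell_A-1)U_A\ge W_0/4$, and *unstable* if $(2\ell_A-1)U_A<-W_0/4$. The graph $\mathcal H$ has three kinds of hubs.

*Constants.* These are hubs of degree one with $e_A=\mp4$. The first three terms of $U_A$ sum to at most $3W_2+W_0/2$ in absolute value. If $e_A=-4$, label $1$ is therefore always stable and label $0$ is always unstable. If $e_A=4$, the reverse holds.

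*Variables.* Each variable is a clique of eight hubs with $e_A=0$. Each of these hubs has exactly one further neighbor: a clause hub for one occurrence of the variable, or else a new constant. If the eight labels are equal, then $m_A\le1$ or $m_A\ge7$ according to their value, and all eight hubs are stable.

Suppose instead that $\ell_A=1$ and $\ell_{A'}=0$ in the same clique. Then $m_{A'}\ge m_A$, so $U_{A'}\ge U_A+W_0$. Hence $A$ or $A'$ is unstable.

*Clauses.* Each clause is a hub of degree six with $e_A=0$. It is joined to the hubs of its three occurrences and to three new constants. These constants have value $1$ for a positive clause and $0$ for a negative clause. With label $1$ read as true, the clause is violated exactly when $m_A=3$. In that case, both labels are unstable. Otherwise, the label $\mathbf 1_{\{m_A>3\}}$ is stable.

A satisfying assignment thus gives a labeling in which every hub is stable, and Proposition 4.1(i) gives a Stackelberg equilibrium. Conversely, by Proposition 4.1(ii), an $\varepsilon$-equilibrium gives a labeling with no unstable hub, and hence a satisfying assignment. The size of the graph is linear in the size of the formula. $\square$
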